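# Linearly Many Constraints Suffice for Approximate Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a Mahalanobis distance from $n$ examples in $\mathbb R^d$ involves a quadratic number of must-link and cannot-link constraints, and a subset is usually chosen heuristically. We prove that, with LogDet regularization, $O(\min(d,n)/\varepsilon^2)$ well chosen constraints control all the others. For any nonzero reference metric, some reweighted subset of this size yields a metric whose hinge loss on every constraint is at most $1+\varepsilon$ times that of the reference, plus $\varepsilon$ times the threshold. The size does not depend on the conditioning or on the number of constraints, and its order is optimal for $d^{-1/2}\le\varepsilon\le 1/100$. If the constraints are satisfiable and the must-link pairs span the space, a greedy procedure finds an unweighted subset without knowing a solution. It follows that every Euclidean metric on $n$ points can be recovered within a factor $1\pm\varepsilon$ from $O(n/\varepsilon^2)$ of its distances. The method extends to triplets, and to all finite systems of linear inequalities with a positive definite solution. In contrast, minimizing the trace or the Frobenius norm under hard constraints can require all $\binom n2$ pairs.

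## 1 Introduction

A Mahalanobis distance is given by $d_M^2(x,x')=(x-x')^TM(x-x')$, where $M=LL^T$ is positive semi-definite (PSD). The matrix is usually learned by asking similar examples to be close and dissimilar ones to be far apart. With $n$ examples there are $\binom n2$ such constraints, so implementations keep only some of them.

Perrot and Habrard [1] point out that it is unclear how to choose this subset. They avoid the choice by regressing each example onto a virtual point. This leaves only $n$ constraints, but it changes the problem. Their analysis bounds the pairwise risk by the regression error, and does not compare the result with the best metric for the original constraints. We address the underlying question: *can linearly many constraints do as well as all of them?*

We show that they can, up to a relative error $\varepsilon$, and that the constraints can be taken from the original ones. Their number is $O(d/\varepsilon^2)$, although $M$ has $d(d+1)/2$ parameters. With a kernel it is $O(n/\varepsilon^2)$. The guarantee holds for each constraint separately, including the discarded ones. We also prove matching lower bounds, and we show that the choice of regularizer is essential.

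Section 2 reviews earlier work. Section 3 states the upper bounds and describes the selection procedure. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the supplementary material that follows the references.

## 2 Related work

Pairwise hinge losses are studied in [2] and triplet losses in LMNN [3]. Practical selection rules keep local constraints [3] or adapt the selection during learning [4]. The best general bound that we know for controlling all the constraints is $O(d^2)$. It follows from Carathéodory's theorem, and it is the combinatorial dimension used in [5]. When $d\approx n$, as with kernels, it saves nothing. For well separated triplets on $n$ points, a nearly linear random sample controls *most* constraints [6]. Boosting turns results of that kind into compression schemes [7, 8], but their size grows with the logarithm of the number of constraints and their output is a vote, not a metric.

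LogDet regularization is the basis of ITML [9]. Its online analysis [10] depends on the divergence between the target and the initial matrix, which is unbounded in fixed dimension. Our progress lemma uses the same Bregman projection argument, in the totally corrective form of [11]. Our initialization uses Nikolov's rounding of optimal designs [12]. The new step is to compare with convex mixtures of a solution and of matrices already controlled, at geometrically decreasing tolerances. This removes both the conditioning and all logarithmic factors.

With must-link constraints alone, our problem is that of the smallest enclosing ellipsoid. Small subsets are then known from coresets [13] and spectral sparsification [14, 15]. These results concern sums of PSD matrices. Cannot-link constraints introduce negative terms, and sparsifying the two signs separately gives an error proportional to their sum instead of their difference.

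The relation between maximum determinant and sparse inverse goes back to Dempster [16], and is used for embeddings in [17]. Indyk and Wagner [18] determine the number of bits needed to store a Euclidean metric approximately. Their sketch stores quantized displacement vectors, whereas ours is a subset of the distances. The counting part of our lower bounds follows the encoding argument of Larsen and Nelson [19].

## 3 Contributions

Write $\langle A,B\rangle=\operatorname{tr}(AB)$, and let $\mathbf e_i$ denote the standard basis vectors. Throughout, $0<\varepsilon\le1/2$. A *constraint* $e$ is an inequality
$$\langle P_e-C_e,M\rangle\le b_e,\qquad P_e,C_e\succeq0,\quad b_e\in\mathbb R .$$
Its loss is $h_e(M)=[\langle P_e-C_e,M\rangle-b_e]_+$. Every linear inequality on $M$ can be written in this way. With $u_{ij}=x_i-x_j$ and a threshold $\gamma_e>0$, the usual constraints are:

| | $P_e$ | $C_e$ | $b_e$ |
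|---|---|---|---|
| must-link | $u_{ij}u_{ij}^T$ | $0$ | $\gamma_e$ |
| cannot-link | $0$ | $u_{ij}u_{ij}^T$ | $-\gamma_e$ |
| triplet | $u_{ij}u_{ij}^T$ | $u_{ik}u_{ik}^T$ | $-1$ |

The first two are *pair constraints*. They are *$\varepsilon$-satisfied* if $d_M^2(x_i,x_j)\le(1+\varepsilon)\gamma_e$ and $d_M^2(x_i,x_j)\ge(1-\varepsilon)\gamma_e$, respectively.

### 3.1 Metric Learning from Few Constraints

For a finite set $E$ of constraints and nonnegative weights $\alpha_e,\beta_e,\tau$, consider
$$\min_{M\succ0}\ \sum_{e\in E}\big(\alpha_eh_e(M)+\beta_e\langle P_e,M\rangle\big)+\tau\operatorname{tr}M-\ln\det M. \tag{1}$$
The terms in $\beta_e$ are the pull terms of LMNN, and $\operatorname{tr}M=\|L\|_{\mathcal F}^2$ is the regularizer of [1].

**Theorem 1.** *Let $M^*\ne0$ be PSD. Put $\theta_e=\max(|b_e|,\langle P_e,M^*\rangle)$ and assume that every $\theta_e$ is positive. There are weights, with at most $450\,d/\varepsilon^2$ of the $\alpha_e,\beta_e$ nonzero, such that Problem (1) has the unique minimizer*
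$$M=\Big(\tau I+\sum_e\big(\alpha_e(P_e-C_e)+\beta_eP_e\big)\Big)^{-1}, \tag{2}$$
*and such that, for every $e\in E$,*
$$h_e(M)\le h_e(M^*)+\varepsilon\theta_e,\qquad \langle P_e,M\rangle\le(1+\varepsilon)\theta_e,\qquad \operatorname{tr}M\le(1+\varepsilon)\operatorname{tr}M^* .$$
*For pair constraints one can take $\beta_e=0$. If $\sum_eP_e\succ0$, one can take $\tau=0$ by giving up the bound on the trace.*

The constraints need not be satisfiable. For instance, $M^*$ may be the optimum of any formulation that uses all of them. The weights depend on $M^*$.

For pairs we have $0<\theta_e\le\gamma_e+h_e(M^*)$, and therefore
$$h_e(M)\le(1+\varepsilon)h_e(M^*)+\varepsilon\gamma_e .$$
If $X$ has the examples as rows, Eq. (2) reads $M=(X^TWX+\tau I)^{-1}$. Here $W$ is the Laplacian of a graph with $O(d/\varepsilon^2)$ edges, weighted positively on must-link pairs and negatively on cannot-link pairs.

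We may always work in the span of the differences of the examples, which has dimension at most $n-1$. So $O(n/\varepsilon^2)$ constraints suffice in the feature space of any kernel.

### 3.2 Theoretical Consequences

#### 3.2.1 Link with Finite Metric Spaces

**Theorem 2.** *Let $z_1,\dots,z_n$ be distinct points of a Hilbert space. There is a set $G$ of at most $450\,n/\varepsilon^2$ pairs, with real weights $w_{ij}$ computed from $\varepsilon$ and the distances on $G$ alone, such that $W=\sum_{ij\in G}w_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$ is positive definite on $\mathbf 1^\perp$ and, for all $i,j$,*
$$(1-\varepsilon)\|z_i-z_j\|^2\le(\mathbf e_i-\mathbf e_j)^TW^{+}(\mathbf e_i-\mathbf e_j)\le(1+\varepsilon)\|z_i-z_j\|^2. \tag{3}$$

Squared Euclidean distances are thus approximately the effective resistances of a sparse signed graph. This includes all finite $\ell_1$ metrics. Shortest paths cannot achieve this, since removing a single edge of a regular simplex doubles a distance.

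#### 3.2.2 Compression without Weights

Real weights could in principle carry much information about $M^*$. For satisfiable systems they are not needed. Write a constraint as
$$\langle P_e,M\rangle+[-b_e]_+\le\langle C_e,M\rangle+[b_e]_+. \tag{4}$$
It holds *with relative error $\varepsilon$* if the left side is at most $1+\varepsilon$ times the right side.

**Theorem 3.** *For each $d$ and $\varepsilon$ there is a map $\Psi$ from ordered lists of constraints to positive definite matrices with the following property. Let $E$ be finite, and suppose that some PSD matrix satisfies $E$ with all right sides of (4) positive. Then there is a list of $O(d/\varepsilon^2)$ elements of $E$ whose image under $\Psi$ satisfies all of $E$ with relative error $\varepsilon$.*

This is a compression scheme for general semidefinite feasibility problems. It covers every finite system with a positive definite solution, once the trivial constraint $0\le0$ is discarded. In particular, it covers comparisons $d_M(x_i,x_j)\le d_M(x_k,x_l)$, which specify no scale.

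### 3.3 Constraint Selection

The three theorems rest on one procedure. The *cap* of an inequality $\langle P-C,M\rangle\le b$ is the inequality $\langle P,M\rangle\le1$. A finite system $\mathcal I$ is *normalized* if:

- $|b|\le1$ in every inequality;
- it contains the cap of each of its inequalities;
- the sum of its matrices $P$ is positive definite;
- it has a PSD solution.

For $S\subseteq\mathcal I$, let $F(S,t)$ be the set of PSD matrices that satisfy $S$ when each $b$ is replaced by $b+t$. Let $M(S,t)$ maximize $\ln\det$ over $F(S,t)$, and let $\varphi(S,t)$ be the maximum. A *seed* consists of $d$ caps, repetitions allowed, that maximize $\det(P_1+\dots+P_d)$.

**Algorithm 1:** Selecting $S$ from a normalized system.

```
input : a normalized system I; an accuracy ε
output: a subset S of I
begin
    S = a seed
    t = the number 2^k · ε/2 (k ≥ 0 an integer) lying in (1/8, 1/4]
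    repeat
        while M(S,t) violates some inequality of I by more than 2t do
            add one such inequality to S, a cap if possible
        if t = ε/2 then return S else t = t/2
```

**Theorem 4.** *The seed and the additions of Algorithm 1 number at most $450\,d/\varepsilon^2$, and the output satisfies $M(S,\varepsilon/2)\in F(\mathcal I,\varepsilon)$. Both statements remain true if further, uncounted, inequalities of $\mathcal I$ enter $S$ together with the seed or with an addition.*

Consider satisfiable pair constraints whose must-link differences span $\mathbb R^d$. Dividing each by its threshold, and including the trivial cap $0\le1$, gives a normalized system. Algorithm 1 then needs no reference metric and no weights, and $M(S,\varepsilon/2)$ $\varepsilon$-satisfies every constraint. After the seed, it solves $O(d/\varepsilon^2)$ convex problems with $O(d/\varepsilon^2)$ constraints each, and only scans the remaining ones. If we always include all constraints among the examples already involved, we obtain $O(d/\varepsilon^2)$ *landmarks* whose pairs suffice.

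The seed may be approximate. Missing the largest determinant by a factor $\exp(O(d))$ only changes the constant $450$, and for rank-one caps such a seed can be computed in polynomial time [12, Theorem 4]. For pair constraints on $d+1$ affinely independent examples, all spanning trees span the same volume. The seed is then a minimum spanning tree of the must-link graph with lengths $\gamma_e$.

## 4 Optimality results

Carathéodory's theorem applied to Eq. (2) shows that $d(d+1)/2$ weights always suffice. Theorem 1 therefore needs $O(m)$ weights, where $m=\min(d^2,d/\varepsilon^2)$. This order cannot be improved.

**Theorem 5.** *There is a constant $c>0$ such that the following hold for all $d\ge2$ and $\varepsilon\le1/100$.*

*(a) For some satisfiable set of pair constraints in $\mathbb R^d$, Problem (1) needs at least $cm$ nonzero weights for its minimizer to $\varepsilon$-satisfy all of them.*

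*(b) For every map from sets of constraints to PSD matrices, there is a satisfiable set $E$ of pair constraints in $\mathbb R^d$ such that no subset with fewer than $cm$ elements is mapped to a matrix that $\varepsilon$-satisfies $E$.*

*(c) If $\varepsilon\ge d^{-0.49}$, statement (b) also holds for ordered lists. In the same range, there are $d+1$ points for which every signed Laplacian that is positive definite on $\mathbf 1^\perp$ and satisfies (3) has at least $cm$ edges.*

With the two usual norm regularizers and hard constraints, it can be impossible to discard even one constraint.

**Theorem 6.** *Take either $\|L\|_{\mathcal F}^2=\operatorname{tr}M$ or $\|M\|_{\mathcal F}^2$ as regularizer. For every $n\ge3$ there are $n$ examples in $\mathbb R^{n-1}$ and a satisfiable set $E$, with one constraint per pair, that has the following property. For every $S\subsetneq E$ and $t\in[0,1/4]$, no minimizer of the regularizer among the PSD matrices that $t$-satisfy $S$ also $\frac14$-satisfies $E$.*

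## 5 Conclusion

We have shown that $\Theta(\min(d^2,d/\varepsilon^2))$ constraints are necessary and sufficient, in the worst case, to learn a Mahalanobis distance to a small relative accuracy $\varepsilon$ on every pair constraint. A linear number of constraints can thus be reached within the pairwise formulation itself.

Several questions remain. For unsatisfiable constraints our selection starts from a reference metric, and a direct procedure would be more useful. We bound the average number of constraints per example, but not the maximum. The instances of Theorem 5 are not induced by class labels, so problems with few classes might allow a better dependence on $\varepsilon$. We have not optimized the constants or run experiments.

# Supplementary Material

We begin with Theorem 4, since the other upper bounds depend on it.

## 1 Proof of Theorem 4

Let $M^*$ be a PSD solution of $\mathcal I$. Let $J$ maximize $\ln\det$ subject to the caps alone. It exists because the caps define a compact set that contains small multiples of $I$.

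**Lemma 1.** *If $S$ contains the seed and $t>0$, then $M(S,t)$ is well defined and positive definite, and*
$$\ln\det J+d\ln t\ \le\ \varphi(\mathcal I,t)\ \le\ \varphi(S,t)\ \le\ \ln\det J+d+d\ln(1+t).$$

*Proof.* For every inequality, $\langle P-C,J\rangle\le\langle P,J\rangle\le1$. Hence $M^*+tJ\in F(\mathcal I,t)\subseteq F(S,t)$. Since $M^*+tJ\succeq tJ$, this gives the first two inequalities.

The optimality conditions for $J$ give $J^{-1}=\sum_Px_PP$. The sum is over the caps, $x_P\ge0$, and $\langle P,J\rangle=1$ whenever $x_P>0$. Taking the inner product with $J$ gives $\sum_P x_P=d$.

Following [12], draw $P_1,\dots,P_d$ independently with probabilities $x_P/d$. Write each cap matrix as a sum of matrices $vv^T$. By the Cauchy–Binet formula,
$$\det(P_1+\dots+P_d)\ge\sum\det(v_1,\dots,v_d)^2,$$
where each $v_i$ ranges over the vectors of $P_i$. By the same formula, the right side has expectation $d!\det(J^{-1}/d)\ge\exp(-d)/\det J$. So the sum $B$ of the seed matrices has $\det B\ge\exp(-d)/\det J$.

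Every $M\in F(S,t)$ satisfies $\langle B,M\rangle\le d(1+t)$. As $B\succ0$, the set $F(S,t)$ is compact. It contains a positive definite matrix, so the maximizer exists and is unique. Finally, the AM–GM inequality gives $\det B\,\det M\le(1+t)^d$. □

**Lemma 2.** *Each addition made at tolerance $t$ decreases $\varphi(S,t)$ by at least $t^2/26$.*

*Proof.* Let $M$ and $M'$ be the maximizers before and after the addition. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M^{-1/2}M'M^{-1/2}$. The matrix $M'$ is feasible for the earlier problem, so $\sum_i(\lambda_i-1)=\langle M^{-1},M'-M\rangle\le0$. With $\psi(\lambda)=\lambda-1-\ln\lambda\ge0$, it follows that
$$\ln\det M-\ln\det M'\ge\sum_i\psi(\lambda_i).$$

Put $\rho=2t/7\le1/14$, and suppose that $(1-\rho)M\preceq M'\preceq(1+\rho)M$. If the added inequality is a cap, then
$$\langle P,M'\rangle>(1-\rho)(1+2t)>1+t .$$
Otherwise no cap is violated by more than $2t$. Then $\langle P,M\rangle\le1+2t\le3/2$ and $\langle C,M\rangle<\langle P,M\rangle-b-2t\le2$, so
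$$\langle P-C,M'\rangle>b+2t-\tfrac72\rho=b+t .$$
Both cases contradict the feasibility of $M'$.

Thus $|\lambda_i-1|>\rho$ for some $i$. For this index, $\psi(\lambda_i)\ge\psi(1+\rho)\ge\rho^2/2-\rho^3/3\ge t^2/26$. □

*Proof of Theorem 4.* Call *stage* the part of the execution with a given $t$. We claim that $\varphi(S,t)-\varphi(\mathcal I,t)\le3.2\,d$ at the start of every stage.

In the first stage $t>1/8$, and Lemma 1 bounds this difference by $d(1+\ln9)<3.2\,d$.

At the start of a later stage, the stopping rule of the previous stage gives $M(S,2t)\in F(\mathcal I,4t)$. Therefore
$$\tfrac14M(S,2t)+\tfrac34M^*\in F(\mathcal I,t),$$
and $\varphi(\mathcal I,t)\ge\varphi(S,2t)-d\ln4\ge\varphi(S,t)-d\ln4$. This proves the claim.

The difference is never negative. By Lemma 2, a stage therefore makes at most $83.2\,d/t^2$ additions. The sum of $t^{-2}$ over the stages is at most $16/(3\varepsilon^2)$. Including the seed, the count is at most $d+444\,d/\varepsilon^2\le450\,d/\varepsilon^2$. The last stopping rule gives $M(S,\varepsilon/2)\in F(\mathcal I,\varepsilon)$.

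Further inequalities that enter with the seed or with an addition affect neither lemma nor the claim. □

## 2 Proof of Theorem 1

Let $\mathcal I$ consist of the inequalities
$$\langle P_e-C_e,M\rangle/\theta_e\le\big(b_e+h_e(M^*)\big)/\theta_e\qquad(e\in E),$$
their caps, and the cap $\operatorname{tr}M/\operatorname{tr}M^*\le1$. We have $b_e+h_e(M^*)=\max(b_e,\langle P_e-C_e,M^*\rangle)\in[-\theta_e,\theta_e]$, and $M^*$ is a solution. So $\mathcal I$ is normalized. If $\sum_eP_e\succ0$, it is also normalized without the last cap.

Let $S$ be given by Theorem 4, and put $M=M(S,\varepsilon/2)$. The three bounds follow from $M\in F(\mathcal I,\varepsilon)$.

The constraints are affine and $M\succ0$, so the Karush–Kuhn–Tucker conditions hold. They give Eq. (2) with nonnegative multipliers, which are nonzero only for tight members of $S$.

If $\alpha_e>0$, tightness gives $\langle P_e-C_e,M\rangle-b_e=h_e(M^*)+\varepsilon\theta_e/2>0$. So $h_e$ is differentiable at $M$, with gradient $P_e-C_e$. Eq. (2) now says that the objective of Problem (1) has zero gradient at $M$. This objective is strictly convex, so $M$ is its unique minimizer.

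For a cannot-link constraint the cap is trivial, and $\beta_e=0$. For a must-link constraint with $\beta_e>0$, tightness gives $\langle P_e,M\rangle=(1+\varepsilon/2)\theta_e>\gamma_e$. Then $h_e$ has gradient $P_e$ at $M$, and the weight $\beta_e$ can be moved to $\alpha_e$. □

## 3 Proof of Theorem 2

Work in $\mathbf 1^\perp$, of dimension $n-1$, with $u_{ij}=\mathbf e_i-\mathbf e_j$. Give each pair both a must-link and a cannot-link constraint with threshold $\|z_i-z_j\|^2$. The Gram matrix of the centered points satisfies them all.

Normalize the system and run Algorithm 1, always inserting the two constraints of a pair together. By Theorem 4, the set $G$ of pairs used has at most $450\,n/\varepsilon^2$ elements, and $M=M(S,\varepsilon/2)$ $\varepsilon$-satisfies all the constraints. The problem defining $M$ involves only $\varepsilon$ and the distances on $G$. Its optimality conditions give $M^{-1}=\sum_{ij\in G}w_{ij}u_{ij}u_{ij}^T$ on $\mathbf 1^\perp$. □

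## 4 Proof of Theorem 3

The plan is to insert a threshold between the two sides of each constraint and apply Theorem 4. A solution may involve arbitrarily distant scales, so these thresholds need not have short descriptions. We first move to an approximate solution whose scales can be read from the constraints.

**Homogenization.** Let $\delta=\varepsilon/10$ and $D=d+1$. Replace $P_e$ by $\operatorname{diag}(P_e,[-b_e]_+)$ and $C_e$ by $\operatorname{diag}(C_e,[b_e]_+)$. Append a diagonal entry $1$ to the given solution, and add a small multiple of the identity. Since the right sides of (4) are positive, we obtain $M^*\succ0$ with
$$\langle P_e,M^*\rangle\le(1+\delta)\langle C_e,M^*\rangle\quad\text{for all }e .$$
Add the trivial constraint $e_0$ with $P=C=I$, which is known to $\Psi$.

It suffices to describe a matrix $M\succ0$ with $\langle P_e,M\rangle\le(1+\varepsilon)\langle C_e,M\rangle$ for all $e$. Its leading $d\times d$ block, divided by $M_{DD}$, is then the required output.

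**A basis.** By a fixed rule, write each $P_e$ and each $C_e$ as a sum of at most $D$ matrices $vv^T$ with $v\ne0$. Call these vectors the *pieces* of $e$, and put $\|v\|_*^2=v^TM^*v$.

Choose pieces $f_1,\dots,f_D$ that maximize $|\det(f_1,\dots,f_D)|/\prod_i\|f_i\|_*$. They form a basis, because the pieces of $e_0$ span the space. From now on we express vectors and quadratic forms in this basis.

Let $s_i=\|f_i\|_*$. Exchanging $f_i$ for a piece $v$ cannot increase the maximum, so
$$|v_i|s_i\le\|v\|_*. \tag{5}$$
Moreover, $M^*=\operatorname{diag}(s)R\operatorname{diag}(s)$ with $R\succ0$ and $|R_{ij}|\le1$.

**Moving the scales.** An *entry* of $e$ with index $i$ is a number $|v_i|s_i$, where $v$ is a piece of $e$ and $v_i\neq0$. Put $\Lambda=4D^3/\delta$. Link the indices $i$ and $j$ if some constraint has entries with these indices whose ratio lies in $[1/\Lambda,\Lambda]$.

Suppose that this graph is disconnected. Multiply the $s_i$ of one component by a common, continuously varying factor, until a link to another component first appears. This happens in at least one direction, because $e_0$ has entries of every index. Existing links are preserved. After at most $D-1$ such moves we reach scales $s'$ whose graph is connected. Rescale them all so that $s'_1=1$.

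During this process, the ratio of two entries of one constraint is frozen as soon as it lies in $[1/\Lambda,\Lambda]$. Let $\mu_e$ be the largest entry of $e$ at the scales $s$, and let $\mu'_e$ be the value of the same entry at $s'$. The ratio of any entry of $e$ to this one either is unchanged, or is at most $1/\Lambda$ both before and after. In particular, $\mu'_e$ is the largest entry at $s'$.

For a piece $v$ of $e$, put $p=\operatorname{diag}(s)v/\mu_e$ and $p'=\operatorname{diag}(s')v/\mu'_e$. Their coordinates are at most $1$ in absolute value and differ by at most $1/\Lambda$. Hence
$$|p^TRp-p'^TRp'|\le\|p-p'\|_1\|p+p'\|_1\le2D^2/\Lambda .$$
Let $M'=\operatorname{diag}(s')R\operatorname{diag}(s')$. Summing over the pieces gives
$$\big|\langle Q,M^*\rangle/\mu_e^2-\langle Q,M'\rangle/\mu_e'^2\big|\le\delta/2\qquad\text{for }Q\in\{P_e,C_e\}.$$

Put $c_e=\langle C_e,M^*\rangle/\mu_e^2$. By (5), $\mu_e^2\le(1+\delta)\langle C_e,M^*\rangle$, so $c_e\ge1/2$. Each piece has $p^TRp\le D^2$, so $c_e\le D^3$. With $\omega_e=c_e\mu_e'^2$, we obtain
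$$\langle P_e,M'\rangle\le(1+2\delta)\omega_e,\qquad\langle C_e,M'\rangle\ge(1-\delta)\omega_e. \tag{6}$$

**Describing the thresholds.** Root a spanning tree of the final graph at index $1$, and set $\hat s_1=1$. Suppose that $j$ is a child of $i$, linked through the entries $|v_i|s'_i$ and $|v'_j|s'_j$. Set $\hat s_j=2^k\hat s_i|v_i|/|v'_j|$, where the integer $k$ is chosen so that $\hat s_j\in[s'_j,2s'_j)$. Then $|k|=O(\log\Lambda)$.

Let $\hat\mu_e\in[\mu'_e,2\mu'_e]$ be the largest entry of $e$ at the scales $\hat s$. Choose the integer $k_e$ so that
$$\zeta_e=\hat\mu_e^2(1+\delta)^{k_e}\in[\omega_e,(1+\delta)\omega_e).$$
The bounds on $c_e$ give $|k_e|=O(\delta^{-1}\log D)$. By (6), $M'$ solves the system
$$\langle P_e,M\rangle\le(1+2\delta)\zeta_e,\qquad\langle C_e,M\rangle\ge(1-2\delta)\zeta_e\qquad\text{for all }e .$$

Divide each inequality by its right side and include the trivial cap. The resulting system is normalized, because it includes $e_0$. Theorem 4, with accuracy $\delta$, selects $O(d/\varepsilon^2)$ inequalities. Their maximizer $M$ satisfies, for all $e$,
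$$\frac{\langle P_e,M\rangle}{\langle C_e,M\rangle}\le\frac{(1+\delta)(1+2\delta)}{(1-\delta)(1-2\delta)}\le1+\varepsilon .$$

**Encoding.** The matrix $M$ is determined by $r=O(d/\varepsilon^2)$ records: one for each basis vector, each tree edge and each selected inequality. A record consists of a constraint and $O(1+\log(d/\varepsilon))$ bits of indices and exponents.

Let $K=\lceil Ad/\varepsilon^2\rceil$, where $A$ is a large absolute constant. If $|E|<K$, we list all of $E$. The map $\Psi$ then returns any positive definite matrix that satisfies the list with relative error $\varepsilon$.

Otherwise, pad the members of $E$ that occur in the records to exactly $K$ distinct constraints. Let each record name its constraint by its lexicographic rank among them, or as $e_0$. The records now take $O(r\log K)$ bits, which is less than $\log_2K!$ when $A$ is large. They can therefore be encoded in the order of the list. □

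## 5 Proof of Theorem 5

Let $p=\lfloor d/2\rfloor$. Let $\Delta$ be the largest power of two not exceeding $\min(p,1/(121\varepsilon^2))$, and put $a=1/(2\sqrt\Delta)$. Then $\Delta p=\Theta(m)$. The examples are $0,\mathbf e_1,\dots,\mathbf e_d$.

Let $\sigma\in\{0,\pm1\}^{p\times p}$ have at most $\Delta$ nonzero entries per column. Take half the Gram matrix of the standard basis of $\mathbb R^p$ followed by the columns of $\sigma/\sqrt\Delta$. Pad it with zeros to size $d$, and raise its diagonal entries to $1$. The result $M_\sigma$ is positive definite, and its entry $(i,p+j)$ is $a\sigma_{ij}$ for $i,j\le p$.

To *pin* a pair is to give it both pair constraints, with its squared distance under $M_\sigma$ as threshold. We always pin the pairs $(0,\mathbf e_i)$. The *cross pairs* $(\mathbf e_i,\mathbf e_{p+j})$ have squared distance at most $3$. If $M$ $\varepsilon$-satisfies the constraints, then for all $i$ and for every pinned cross pair,
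$$|M_{ii}-1|\le\varepsilon,\qquad|M_{i,p+j}-a\sigma_{ij}|\le\tfrac52\varepsilon<a/2. \tag{7}$$

**(a)** Let $\sigma$ consist of $\lfloor p/\Delta\rfloor$ diagonal copies of a $\Delta\times\Delta$ Hadamard matrix $H$, padded with zeros. Pin the cross pairs with $\sigma_{ij}\ne0$.

Suppose that a minimizer $M$ of Problem (1) $\varepsilon$-satisfies all the constraints. By the optimality conditions, $M^{-1}$ is supported on the diagonal and on the cross pairs with a nonzero weight, which we call *used*. So $M$ is block diagonal. Let $N$ be its block of order $2\Delta$ for one copy of $H$. We show that more than $\nu\Delta^2$ pairs of this block are used, where $\nu=10^{-12}$. Summing over the blocks then proves (a).

We first bound $\det N$ from above. Put $O=H/\sqrt\Delta$ and
$$T=\begin{pmatrix}I&-O/4\\-O^T/4&I\end{pmatrix}\succ0,\qquad\det T=(15/16)^\Delta .$$
By (7), $\langle T,N\rangle\le2\Delta(1+\varepsilon)-\Delta/8$. Since $\ln\det(TN)\le\langle T,N\rangle-2\Delta$, we get
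$$\ln\det N\le\Delta\big(2\varepsilon-\tfrac18+\ln\tfrac{16}{15}\big)<-0.04\,\Delta. \tag{8}$$

Now suppose that at most $\nu\Delta^2$ pairs are used. They form a bipartite graph. A bipartite graph of minimum degree $k$ has at least $k^2$ edges. By repeatedly removing a vertex of smallest degree, we can therefore orient the edges with out-degrees at most $\sqrt\nu\Delta$. For each vertex $v$, put
$$y_v=\nu^{1/8}\mathbf e_v+\nu^{-1/8}\sum_{v\to w}N_{vw}\mathbf e_w .$$
Because the graph is bipartite, $y_v^Ty_w=N_{vw}$ on every used pair. By (7), $N_{vw}^2\le1/\Delta$ on these pairs, so $\|y_v\|^2\le2\nu^{1/4}=0.002$.

Raise the diagonal of the Gram matrix of the $y_v$ to that of $N$. We obtain $N'\succeq0.988\,I$, which agrees with $N$ on the support of $N^{-1}$. Hence $\langle N^{-1},N'\rangle=2\Delta$, and the AM–GM inequality gives
$$\ln\det N\ge\ln\det N'\ge2\Delta\ln0.988>-0.03\,\Delta .$$
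This contradicts (8).

**(b)** Pin all cross pairs, and let $\sigma$ range over the matrices with exactly $\Delta$ nonzero entries per column. This gives at least $(2p/\Delta)^{\Delta p}$ satisfiable systems. By (7), no matrix $\varepsilon$-satisfies two of them.

All their constraints come from one pool of size at most $2d+6p^2\le12p^2$. With $s=\Delta p/20$, the number of subsets of the pool with at most $s$ elements is at most
$$(36p^2/s)^s=(720\,p/\Delta)^{\Delta p/20}<(2p/\Delta)^{\Delta p}.$$
So some system is served by none of these subsets.

**(c)** If $\varepsilon\ge d^{-0.49}$, then $2p/\Delta\ge d^{0.02}$. There are thus at least $d^{0.02\Delta p}$ systems in (b). There are at most $(13p^2)^s$ lists of length at most $s$, which forces $s=\Omega(\Delta p)$.

For Laplacians, consider the $d+1$ examples under the distance $d_{M_\sigma}$. Suppose that $W$ satisfies (3), and let $A$ be $W$ with the row and column of the origin deleted. Then $A\succ0$, and the middle term of (3) is the squared distance under $A^{-1}$. By (7), the $2p^2$ numbers
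$$\operatorname{adj}(A)_{i,p+j}\pm\tfrac a2\det A$$
are nonzero, and their signs determine $\sigma$. For a fixed set of $s$ edges, these numbers are polynomials of degree at most $d$ in the $s$ weights.

Warren's theorem [20] states that $q\ge s$ polynomials of degree at most $d$ in $s$ variables have at most $(12dq/s)^s$ sign patterns without zeros. We may assume $s\le2p^2$, since otherwise there is nothing to prove. There are $d^{O(s)}$ sets of $s$ edges, so graphs with at most $s$ edges serve only $d^{O(s)}$ matrices $\sigma$. Again $s=\Omega(\Delta p)$. □

## 6 Proof of Theorem 6

**The trace.** Number the pairs $k=1,\dots,\binom n2$. Let $B$ be the Laplacian of the complete graph in which pair $k$ has weight $4^{-k}$. Put $x_i=(B^+)^{1/2}\mathbf e_i$, a point of $\mathbf 1^\perp\cong\mathbb R^{n-1}$. If $q_k(M)$ denotes the squared distance of pair $k$, then $\operatorname{tr}M=\sum_k4^{-k}q_k(M)$. The examples are affinely independent, so every Euclidean configuration of $n$ points is realized by some $M$. Make every pair a cannot-link constraint with threshold $1$.

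Let $k$ be the first pair missing from $S$. Place its two points together, and put all other pairs at squared distance $1-t$. This configuration $t$-satisfies $S$ and has trace $(1-t)\sum_{l\ne k}4^{-l}$. A minimizer has $q_l\ge1-t$ for all $l<k$. It follows that $q_k\le\sum_{l>k}4^{k-l}<1/3$, so constraint $k$ is not $\frac14$-satisfied.

**The Frobenius norm.** Let $\delta=1/(100n^2)$. For $1\le i\le n-1$, put $c_i=\delta^{2^i}$ and $x_i=\mathbf e_i/\sqrt{c_i}$, and let $x_0=0$. With $G_{ij}=x_i^TMx_j$, we have $\|M\|_{\mathcal F}^2=\sum_{i,j}c_ic_jG_{ij}^2$. Call $c_ic_j$ the weight of the position $\{i,j\}$, where $i=j$ is allowed. The weights of distinct positions differ by a factor of at least $1/\delta$.

Make the pairs $(x_0,x_i)$ cannot-link and all other pairs must-link, each with threshold $1$. A regular simplex satisfies these constraints. Put
$$G^\circ=\tfrac{1+t}2I+\tfrac{1-3t}2\mathbf 1\mathbf 1^T .$$
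If the constraints among $x_0,x_i,x_j$ are $t$-satisfied, then $G_{ij}\ge G^\circ_{ij}>0$. In particular, a matrix that $\frac14$-satisfies $E$ has all $G_{ij}\ge1/8$.

Attach the position $\{i,j\}$ to the pair $(x_i,x_j)$, and the position $\{1,j\}$ to the pair $(x_0,x_j)$. Let $f$ be the heaviest position attached to a missing pair. If $\{i,j\}$ is heavier than $f$, then so are $\{1,i\}$ and $\{1,j\}$. All constraints among $x_0,x_i,x_j$ then belong to $S$, so every feasible $G$ has $G_{ij}\ge G^\circ_{ij}$.

We build a competitor from $G^\circ$. If $f$ is attached to a missing pair $(x_0,x_j)$, set row and column $j$ to zero. Otherwise, set only the position $f$ to zero; this preserves positive semi-definiteness because $1-3t\le1+t$. In both cases the competitor $t$-satisfies $S$, agrees with $G^\circ$ on the positions heavier than $f$, vanishes at $f$, and has entries in $[0,1]$.

Comparing the two objective values shows that a minimizer has $G_f^2\le n^2\delta=1/100$. Hence $G_f<1/8$, and the minimizer does not $\frac14$-satisfy $E$. □
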